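# Minimax-Optimal Regularized Online RLHF with Generalized Bilinear Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal order of regularized max-regret when preferences are generated by a rank-$2r$ skew-symmetric matrix acting on $d$-dimensional features. For any $\beta^{-1}$-strongly convex regularizer with coefficient $\eta^{-1}$, we obtain expected regret $O(\eta\beta\,dr\log T)$ plus a term independent of $T$, and we prove a matching lower bound. The leading constant is universal, and no feature coverage is assumed. The previous bound for general regularizers was $O(\eta\beta d^4C_{\min}^{-1}\log^2T)$, with a coverage constant $C_{\min}\le 1/d$. A simpler algorithm attains $O(\eta\beta d^2r\log T\wedge d\sqrt{rT\log T})$ with high probability at every horizon, and its $\sqrt T$ rate is optimal up to logarithms. The main new tool bounds the dual gap of a *damped* greedy policy by the largest coordinate *variance* of the estimation noise.

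## 1 Introduction

**Regularized Preference Games.** Human preferences can be cyclic, so Nash learning (Munos et al., 2024) seeks an equilibrium of a regularized two-player game. In the online problem, the learner controls both players, observes one comparison per round, and pays the dual gap of the max-player's policy.

**Known Fast Rates.** Lee et al. (2026) proved that polylogarithmic regret is possible for every strongly convex regularizer under the Generalized Bilinear Preference Model (GBPM). They assume an exploration policy whose feature covariance has smallest eigenvalue at least $C_{\min}$.

The other fast rates we know of for general preferences require KL regularization. Wang et al. (2026) sharpened the greedy analysis of Wu et al. (2025), keeping an exponential factor in $\eta$. Nan et al. (2026) avoid that factor, but pay the product of an eluder dimension and a metric entropy. None of these bounds matches the parameter count $dr$ with linear dependence on $\eta$. We therefore ask:

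> *What is the optimal coefficient of $\log T$, and does attaining it require coverage or a special regularizer?*

**Contributions.** Write $\gamma=\eta\beta$. The optimal coefficient is $\Theta(\gamma dr)$, and neither is required.

- **Variance Bound on the Dual Gap.** After a damped greedy step, noise costs only its largest coordinate variance (Section 3).
- **Optimal Max-Regret.** We prove the two upper bounds in the table (Sections 4.2 and 4.3).
- **Lower Bounds.** The rates $\gamma dr\log T$ and $d\sqrt{rT}$ cannot be improved, and the first cannot hold without an additive term (Section 4.4).

| Result | Regularizer | Coverage | Regret (link constants omitted) |
|---|---|---|---|
| Lee et al. (2026) | any | needed | $\gamma d^4C_{\min}^{-1}\log^2T\ \wedge\ d^2C_{\min}^{-1/2}\sqrt T\log T$ |
| Nan et al. (2026) | KL | none | $\eta d^3r\log^2T$ |
| Wang et al. (2026) | KL | none | $\eta e^{3\eta}dr\log^2T$ |
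| Theorem 4.2 | any | none | $\gamma d^2r\log T\ \wedge\ d\sqrt{rT\log T}$ |
| **Theorem 4.3** (in expectation) | any | none | $\gamma dr\log T$ + a $T$-independent term |

The two KL results are stated for finite classes. Their entries substitute the eluder dimension $d^2\log T$ and the entropy $dr\log T$ of GBPM.

## 2 Problem Setting

We use the setting of Lee et al. (2026). Contexts are i.i.d. from an unknown distribution $d_0$. The action set $\mathcal A$ is finite, and no upper bound depends on its size. We usually omit the context from the notation.

### 2.1 The Preference Model

The features $\phi_a=\phi(x,a)\in\mathbb R^d$ are known and have norm at most one. For $1\le r\le d/2$, let
$$\mathcal V=\{\Theta\in\mathbb R^{d\times d}:\Theta^\top=-\Theta,\ \operatorname{rank}\Theta\le 2r,\ \|\Theta\|_{\rm nuc}\le S\}.$$
Action $a$ beats $b$ with probability $\mu(\phi_a^\top\Theta_\star\phi_b)$, where $\Theta_\star\in\mathcal V$ is unknown. All logits lie in $[-S/2,S/2]$. On this interval the known link satisfies $\mu(z)+\mu(-z)=1$, $0<\kappa\le\dot\mu\le L$ and $|\ddot\mu|\le L$. Define the skew-symmetric payoff matrices
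$$A_\Theta(a,b)=\mu(\phi_a^\top\Theta\phi_b)-\tfrac12,\qquad A=A_{\Theta_\star}.$$

### 2.2 The Regularized Game

Let $\psi$ be closed and $\beta^{-1}$-strongly convex on $\Delta(\mathcal A)$ with respect to $\|\cdot\|_1$. It may depend on the context. Put $h=\psi/\eta$ and
$$F(f)=\max_{q\in\Delta(\mathcal A)}\{\langle q,f\rangle-h(q)\}.$$
The function $F$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. When $\gamma<\infty$, standard conjugate duality shows that the maximizer is $\nabla F(f)$ and that
$$F(f+u)\le F(f)+\langle\nabla F(f),u\rangle+\tfrac\gamma2\|u\|_\infty^2.\tag{1}$$
The dual gap of $\pi$ is the regularized advantage of a best response against it:
$$\operatorname{gap}(\pi)=h(\pi)+F(A\pi),\qquad \operatorname{DGap}(\pi)=\mathbb E_{x\sim d_0}\operatorname{gap}(\pi).$$
It is convex and nonnegative. By Brouwer's theorem, $q=\nabla F(g+Bq)$ has a solution for every vector $g$ and matrix $B$. The equilibrium is $\pi_\star=\nabla F(A\pi_\star)$, and its gap is zero.

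### 2.3 Protocol and Max-Regret

In round $t$, the max-player draws $b_t\sim\pi^t(\cdot\mid x_t)$, the min-player selects $a_t$, and the learner observes $y_t=\mathbf 1[a_t\succ b_t]$. The max-regret is
$$\operatorname{Reg}(T)=\sum_{t\le T}\operatorname{DGap}(\pi^t).$$

Throughout, $C$ denotes a universal constant. The letter $K$ denotes a quantity bounded by a fixed polynomial in $(d,S,L,\kappa^{-1},\gamma)$. Both may change from line to line.

## 3 A Variance-Based Analysis of the Dual Gap

Fix a context and let $\gamma<\infty$. Call $Z=\sum_i\varepsilon_iw_i$ a *noise of level $\sigma^2$* if the $\varepsilon_i\in[-1,1]$ are independent and centered, and the deterministic vectors $w_i\in\mathbb R^{\mathcal A}$ satisfy $\max_a\sum_iw_i(a)^2\le\sigma^2$.

**Theorem 3.1.** *Let $\pi$ be a fixed policy, $Z$ a noise of level $\sigma^2$, and $R$ any random vector, possibly dependent on $Z$. Suppose that*
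$$q=\nabla F(Aq+Z+R),\qquad \pi^+=\tfrac1{16}\pi+\tfrac{15}{16}q.$$
*Then*
$$\mathbb E\operatorname{gap}(\pi^+)\le\tfrac18\operatorname{gap}(\pi)+73\gamma\sigma^2+19\gamma\,\mathbb E\|R\|_\infty^2.$$

### 3.1 Proof of Theorem 3.1

**Centering at the Equilibrium.** Let $f_\star=A\pi_\star$ and define
$$H(\pi)=h(\pi)-h(\pi_\star)-\langle f_\star,\pi-\pi_\star\rangle,\qquad \Phi(u)=F(f_\star+u)-F(f_\star)-\langle\pi_\star,u\rangle.$$
Both are convex and nonnegative. The Fenchel–Young inequality reads $\langle\pi-\pi_\star,u\rangle\le H(\pi)+\Phi(u)$, with equality if $\pi=\nabla F(f_\star+u)$. Skew-symmetry and strong convexity give
$$\operatorname{gap}(\pi)=H(\pi)+\Phi(A(\pi-\pi_\star))\ge\frac{\|\pi-\pi_\star\|_1^2}{2\gamma}.\tag{2}$$

**The Greedy Step.** Put $\zeta=Z+R$ and $y=A(q-\pi_\star)+\zeta$, so that $q=\nabla F(f_\star+y)$. Then
$$H(q)+\Phi(y)=\langle q-\pi_\star,y\rangle=\langle q-\pi_\star,\zeta\rangle\le\tfrac12H(q)+\tfrac12\Phi(2\zeta).$$
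Hence $H(q)+\Phi(y)\le\Phi(2\zeta)$.

**Damping.** With $u=A(\pi-\pi_\star)$, we have $A(\pi^+-\pi_\star)=\frac1{16}(u-15\zeta)+\frac{15}{16}y$. By (2) and convexity,
$$\operatorname{gap}(\pi^+)\le\tfrac1{16}\big[H(\pi)+\Phi(u-15\zeta)\big]+\Phi(2\zeta).$$
Adding (1) for the increments $\pm v'$ and using $\Phi\ge0$ gives $\Phi(v+v')\le2\Phi(v)+\gamma\|v'\|_\infty^2$. Therefore
$$\operatorname{gap}(\pi^+)\le\tfrac18\big[H(\pi)+\Phi(u-15Z)\big]+2\Phi(2Z)+19\gamma\|R\|_\infty^2.\tag{3}$$

**Averaging the Noise.** We use the following lemma, proved below.

**Lemma 3.2.** *For fixed $f$ and a noise $Z$ of level $\sigma^2$, we have $\mathbb EF(f+Z)\le F(f)+2\gamma\sigma^2$.*

It gives $\mathbb E\Phi(u-15Z)\le\Phi(u)+450\gamma\sigma^2$ and $\mathbb E\Phi(2Z)\le8\gamma\sigma^2$. Substituting in (3) proves the theorem. ∎

*Proof of Lemma 3.2.* A centered variable in $[-1,1]$ is dominated in the convex order by a random sign. A random sign is dominated by $N(0,2)$, by Jensen's inequality conditional on the sign. Replacing the $\varepsilon_i$ one at a time, it suffices to treat a centered Gaussian vector $G$ whose covariance $\Sigma$ has diagonal at most $2\sigma^2$. By mollification we may assume that $F$ is smooth. Gaussian interpolation gives
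$$\mathbb EF(f+G)-F(f)=\tfrac12\int_0^1\mathbb E\langle\nabla^2F(f+\sqrt tG),\Sigma\rangle\,dt.$$

Increasing the diagonal shows that $\Sigma\preceq2\sigma^2\Omega$ for a correlation matrix $\Omega$. The sign vector $s$ of $N(0,\Omega)$ satisfies
$$\mathbb Ess^\top=\arcsin[\Omega]/\arcsin 1\succeq\Omega/2.$$
Here $\arcsin$ acts entrywise, and the inequality follows from its nonnegative Taylor coefficients and the Schur product theorem. Since $\nabla^2F\succeq0$ and $s^\top\nabla^2F\,s\le\gamma$ by (1), we get $\langle\nabla^2F,\Sigma\rangle\le4\gamma\sigma^2$. ∎

### 3.2 Discussions

Lee et al. (2026) showed that strong convexity and skew-symmetry make the greedy dual gap quadratic in the estimation error. Zhang et al. (2026) use a KL analogue offline. Bounds of this kind maximize over the opponent's action before averaging the noise, which can cost a factor $d$.

Theorem 3.1 reverses the order. Damping moves the noise in (3) to base points that do not depend on it. The last step of Lemma 3.2 is the classical positive semidefinite Grothendieck inequality (see Nesterov, 1998).

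## 4 From the Variance Bound to Optimal Regrets

### 4.1 Exploration and Forecasting without Coverage

By Kiefer and Wolfowitz (1960), each context has an action distribution $\rho$ such that
$$\max_a\langle\phi_a,v\rangle^2\le d\,\mathbb E_{a\sim\rho}\langle\phi_a,v\rangle^2\quad\text{for all }v\in\mathbb R^d.\tag{4}$$
The features need not span $\mathbb R^d$.

For Bernoulli laws $P,Q$, let
$$\mathsf D(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},$$
with $0/0=0$. Choose $\Gamma\ge1$ such that $L^2(z-z')^2\le\Gamma\,\mathsf D(\operatorname{Ber}\mu(z),\operatorname{Ber}\mu(z'))$ for all logits $z,z'$.

The choice $\Gamma=L^2/\kappa^2$ always works. For the logistic link, where $L=1/4$, so does $\Gamma=1/\kappa$. Indeed, $f=\sqrt\mu-\sqrt{1-\mu}$ then has $f'\ge\sqrt\kappa/2$, and $\mathsf D\ge(f(z)-f(z'))^2/2$.

The next lemma, proved in Appendix A, gives a forecaster whose total error *above a tolerance* does not grow with time.

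**Lemma 4.1.** *Let $\delta\in(0,1]$. Suppose that $b_t\sim\pi^t$ and $a_t\sim\rho$ independently given $x_t$, where $\pi^t$ is any history-dependent policy. There are skew-symmetric forecasts $\hat A_t$, computed before round $t$, whose excess errors*
$$\ell_t(x,b)=\big(\max_a|\hat A_t(a,b)-A(a,b)|-\delta\big)_+$$
*satisfy*
$$\log\mathbb E\exp\Big(\frac1{80\Gamma d}\sum_{t\ge1}\mathbb E_{x,\,b\sim\pi^t}\ell_t^2\Big)\le\mathcal H_\delta:=4dr\log\Big(1+\frac{256SL\Gamma d}{\delta^2}\Big).$$

### 4.2 Regret at Every Horizon via Greedy Play: $\tilde O(\gamma d^2r\wedge d\sqrt{rT})$

Take $\delta=T^{-1/2}$. Let the max-player use the regularized equilibrium of $\hat A_t$, and let the min-player use $\rho$.

**Theorem 4.2.** *For every $\eta\in(0,\infty]$ and $\omega\in(0,1)$, with probability at least $1-\omega$,*
$$\operatorname{Reg}(T)\le\min\{\gamma\mathcal E/2,\ \sqrt{T\mathcal E}\},\qquad \mathcal E=2+160\,\Gamma d\big(\mathcal H_\delta+\log\tfrac1\omega\big).$$

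*Proof.* Since $h(\pi^t)+F(\hat A_t\pi^t)=0$, the gap equals $F(A\pi^t)-F(\hat A_t\pi^t)$. This is at most $e_t=\|(A-\hat A_t)\pi^t\|_\infty$.

For $\gamma<\infty$, it is also at most $\gamma e_t^2/2$ by (1), because the linear term $\langle\pi^t,(A-\hat A_t)\pi^t\rangle$ vanishes.

Now $e_t^2\le2\delta^2+2\mathbb E_{b\sim\pi^t}\ell_t^2$. Lemma 4.1 and Markov's inequality give $\sum_t\mathbb E_xe_t^2\le\mathcal E$ with probability at least $1-\omega$. The first bound follows, and the second follows by Cauchy–Schwarz. ∎

**Discussions.** This improves both branches of Theorem 4.2 of Lee et al. (2026), with the same dependence on $\kappa$ for the logistic link. Since $e_t\le1$, it also yields $\tilde O(d\sqrt{\gamma rT}\wedge(d^2rT^2)^{1/3})$. Their Explore-Then-Commit bound is $\tilde O(d^2\sqrt{\gamma rT}\wedge(d^4rT^2)^{1/3})$ under the best possible coverage.

### 4.3 Optimal Regret via Damped Greedy Play: $O(\gamma dr\log T)$

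To remove the last factor $d$, we apply Theorem 3.1 to a regression on the space
$$\mathcal T_\Theta=\{\xi\in\mathbb R^{d\times d}:u^\top\xi v=0\text{ for all }u,v\in\ker\Theta\}.$$
For $\Theta\in\mathcal V$, its dimension is at most $p:=4dr$.

**Algorithm.** Fix $\delta$ and start from $\pi_0=\nabla F(0)$. In epoch $k=0,1,\dots$, put $n=2^k$ and $\pi=\pi_k$. A single copy of the forecaster, with $\Gamma=L^2/\kappa^2$, runs through Stages 1 and 3 of all epochs.

1. **Pilot ($n$ rounds).** Play $b\sim\pi$ and $a\sim\rho$. With $z_i=\phi_{a_i}\phi_{b_i}^\top$ and $\mathsf m'=\mu$, compute
$$\hat\Theta\in\arg\min_{\Theta\in\mathcal V}\sum_i\big(\mathsf m(\langle\Theta,z_i\rangle)-y_i\langle\Theta,z_i\rangle\big).$$
Let $\bar A$ be the average forecast over this stage. Let $A^0$ be $A_{\hat\Theta}$ clipped entrywise to $[\bar A-2\delta,\bar A+2\delta]$.

2. **Regression (two runs of $n$ rounds).** Play $b\sim\pi$. Let $v(x,a)$ be the orthogonal projection of $\mathbb E_{b\sim\pi}[\dot\mu(\phi_a^\top\hat\Theta\phi_b)\phi_a\phi_b^\top]$ onto $\mathcal T_{\hat\Theta}$, viewed as a vector in $\mathbb R^p$. Each run starts from $W=L^2I$, picks $a_i$ maximizing $\|v(x_i,a)\|_{W^{-1}}$ with fixed tie-breaking, and adds $v_iv_i^\top$ to $W$, where $v_i=v(x_i,a_i)$. Pooling both runs, set $V=L^2I+\sum_iv_iv_i^\top$ and
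$$\hat g(x,a)=(A^0\pi)(x,a)+v(x,a)^\top V^{-1}\sum_iv_i\big(y_i-\tfrac12-(A^0\pi)(x_i,a_i)\big).$$

3. **Update ($n$ rounds).** In round $t$, solve $q_t=\nabla F(\hat g+\hat A_t(q_t-\pi))$. Play $b\sim\pi^t=\frac1{16}\pi+\frac{15}{16}q_t$ and $a\sim\rho$. Let $\pi_{k+1}$ be the average of these $n$ policies.

**Theorem 4.3 (Main result).** *Let $\gamma<\infty$. For a tolerance $\delta=1/K$, the algorithm satisfies, for all $T\ge1$,*
$$\mathbb E\operatorname{Reg}(T)\le C\,\eta\beta\,dr\log T+K\,m(d),$$
*where $m(d)<\infty$ depends only on $d$. If every context has an action distribution with $\mathbb E\phi\phi^\top\succeq C_{\min}I$, then $m(d)$ can be replaced by $\log^2(2/C_{\min})$.*

The algorithm needs neither $T$ nor $C_{\min}$. The leading term does not depend on $S$, $L$ or $\kappa$.

We use three lemmas, proved in Appendices B and C. For a policy $\nu$, define the seminorm
$$N_\nu(\xi)=\Big(\mathbb E_x\big(\mathbb E_{b\sim\nu}\max_a|\phi_a^\top\xi\phi_b|\big)^2\Big)^{1/2},\qquad N_\star=N_{\pi_\star}.$$
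In epoch $k$, let $E=\Theta_\star-\hat\Theta$ and $\Lambda_k=nN_\pi(E)^2$. Measure the misspecification of the regression by
$$\varrho(\xi)^2=\mathbb E_x\max_a\big(((A-A^0)\pi)(a)-\langle v(x,a),\xi\rangle\big)^2,\qquad \mathcal M_k=\min_{\xi\in\mathcal T_{\hat\Theta}}\{n\varrho(\xi)^2+L^2\|\xi\|_F^2\}.$$

**Lemma 4.4 (Pilot).** *$\mathbb E\Lambda_k^2\le K$, uniformly in $k$ and $\delta$.*

**Lemma 4.5 (Regression).** *Condition on the history up to the end of Stage 1. Then $\hat g-A\pi=Z+B$, where, given the Stage 2 contexts, $Z$ at context $x$ is a noise of level $\sigma^2(x)$. With expectations that include a fresh $x\sim d_0$,*
$$\mathbb E\sigma^2\le14p/n,\qquad\mathbb E\|B\|_\infty^2\le87p\mathcal M_k/n.$$

Given a seminorm $N$ and $\alpha\in(0,1]$, call $s>0$ *exceptional* if some $\Theta\in\mathcal V$ with $N(\Theta_\star-\Theta)=s$ admits no $\xi$ satisfying
$$\xi\in\mathcal T_\Theta,\qquad\|\xi\|_F\le\alpha,\qquad N(\Theta_\star-\Theta-\xi)\le\alpha s.\tag{5}$$
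Let $J(N,\alpha)$ count the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain an exceptional value.

**Lemma 4.6 (Few exceptional scales).**
*(a) For every $N$ and $\Theta_\star$, we have $J(N,\alpha)\le m(d)(1+S)/\alpha$.*
*(b) Under the coverage condition of Theorem 4.3, we have $J(N_\star,\alpha)\le Cd\log^2\frac{2d(1+S)}{\alpha C_{\min}}$.*

**Proof of Theorem 4.3.** Let $X_k=2^k\,\mathbb E\operatorname{DGap}(\pi_k)$, and let $Y_k$ be the expected regret in Stage 3 of epoch $k$. The epoch costs $3X_k+Y_k$. We have $X_0\le1/2$, and $X_{k+1}\le2Y_k$ by convexity.

Let $\mathcal L_k$ be the expected sum of $\mathbb E_{x,b}\ell_t^2$ over Stages 1 and 3. Lemma 4.1 and Jensen's inequality give $\sum_k\mathcal L_k\le K\log(2/\delta)$. Assume $\gamma\delta\le1/100$. Until $\delta$ is fixed in Step 2, no $K$ depends on it.

***1. Contraction.*** In Stage 3, we have $q_t=\nabla F(Aq_t+Z+R_t)$ with $R_t=B+(\hat A_t-A)(q_t-\pi)$. Since $|q_t-\pi|\le16\pi^t$ entrywise,
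$$\|R_t\|_\infty\le\|B\|_\infty+\delta\|q_t-\pi\|_1+16\,\mathbb E_{b\sim\pi^t}\ell_t.$$
By (2), $\|q_t-\pi\|_1^2\le5\gamma(\operatorname{gap}(\pi^t)+\operatorname{gap}(\pi))$.

Apply Theorem 3.1 conditionally on the history before Stage 2 and the Stage 2 contexts. The forecast $\hat A_t$ may depend on $Z$, but it enters only through $R_t$. Summing over Stage 3 and using Lemma 4.5,
$$Y_k\le\tfrac18X_k+285\gamma^2\delta^2(X_k+Y_k)+C\gamma(p+p\,\mathbb E\mathcal M_k+\mathcal L_k).$$
All terms are finite, by Theorem 3.1 and induction, because each $R_t$ is bounded. Rearranging gives
$$\tfrac12X_{k+1}\le Y_k\le\tfrac14X_k+C\gamma(p+p\,\mathbb E\mathcal M_k+\mathcal L_k).\tag{6}$$

***2. A Crude Bound.*** Let $\bar\ell$ be the average of $\ell_t$ over Stage 1, so that $|\bar A-A|\le\delta+\bar\ell$. Put $\bar{\mathcal L}_k=n\,\mathbb E_{x,b\sim\pi}\bar\ell^2$. Then $\mathbb E\bar{\mathcal L}_k\le\mathcal L_k$.

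Clipping is $1$-Lipschitz and moves $A$ by at most $\bar\ell$. Hence $|A-A^0|\le|A-A_{\hat\Theta}|+\bar\ell$, and the choice $\xi=0$ gives
$$\mathcal M_k\le2L^2\Lambda_k+2\bar{\mathcal L}_k.\tag{7}$$

Let $s_k=N_\star(E)$. By (2), $s_k\le N_\pi(E)+S\sqrt{2\gamma\operatorname{DGap}(\pi)}$. Combining this with (6), (7) and Lemma 4.4, there is a polynomial $K_1$ such that $\gamma X_k+\mathbb E[ns_k^2]\le K_1\log(2/\delta)$ for all $k$. Now fix
$$\delta=\frac1{100(1+\gamma+K_1)},\qquad\alpha=\frac\delta{1+L}.$$
Then, for all $k$,
$$\delta^2\big(\gamma X_k+\mathbb E[ns_k^2]\big)\le1.\tag{8}$$

***3. Good Epochs.*** Call epoch $k$ *good* if $nL^2s_k^2\le1$ or if $s_k$ is not exceptional for $(N_\star,\alpha)$. In a good epoch there is $\xi\in\mathcal T_{\hat\Theta}$ with $\|\xi\|_F\le\alpha$ and $N_\star(E-\xi)\le\alpha s_k+1/(L\sqrt n)$. In the first case, take $\xi=0$.

Fix $(x,a,b)$. Write $u=\phi_a^\top E\phi_b$ and $w=\phi_a^\top(E-\xi)\phi_b$, so that $|u-w|\le\alpha$. Evaluate $\dot\mu$ at the pilot logit. Separating the cases $|u|\le2\alpha$ and $|u|>2\alpha$,
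$$|A-A_{\hat\Theta}-\dot\mu u|\le\min\{Lu^2/2,\ L|u|\}\le L\alpha|u|+2L|w|.$$
Also $|A^0-A_{\hat\Theta}|\le(L|u|+\bar\ell-\delta)_+\le L|w|+\bar\ell$, and $|A-A^0|\le3\delta+\bar\ell$. Together these give
$$|A-A^0-\dot\mu\,\phi_a^\top\xi\phi_b|\le\bar\ell+\min\{4\delta,\ L\alpha|u|+4L|w|\}.$$
Average over $b\sim\pi$, using $\pi\le\pi_\star+(\pi-\pi_\star)_+$ for the minimum. By (2) and Minkowski's inequality,
$$\varrho(\xi)\le\sqrt{\bar{\mathcal L}_k/n}+2\delta\sqrt{2\gamma\operatorname{DGap}(\pi)}+5\delta s_k+4/\sqrt n.$$
With (8), this yields $\mathbb E[\mathcal M_k\mathbf 1_{\rm good}]\le C+4\mathcal L_k$.

***4. Bad Epochs.*** By (7), Lemma 4.4 and Cauchy–Schwarz,
$$\mathbb E[\mathcal M_k\mathbf 1_{\rm bad}]\le2\mathcal L_k+K\sqrt{\mathbb P(k\text{ is bad})}.$$
The exceptional intervals are deterministic. A bad epoch with $s_k\in[2^j,2^{j+1})$ requires $2^k4^{j+1}L^2>1$. By (8), this event has probability at most $\delta^{-2}2^{-k}4^{-j}$. Summing a geometric series for each $j$,
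$$\sum_k\sqrt{\mathbb P(k\text{ is bad})}\le7L\,J(N_\star,\alpha)/\delta.$$

***5. Summation.*** Only epochs $k\le\log_2T$ begin by round $T$. By Steps 3 and 4, their $\mathbb E\mathcal M_k$ sum to at most $C\log T+K(1+J(N_\star,\alpha))$. Summing (6) gives
$$\mathbb E\operatorname{Reg}(T)\le C\gamma p\log T+K(1+J(N_\star,\alpha)).$$
Lemma 4.6 completes the proof. ∎

### 4.4 Matching Lower Bounds

**Theorem 4.7.** *In each case below, there are features and a context distribution such that every learner incurs the stated regret for some $\Theta_\star\in\mathcal V$. In (a) and (c), $\psi=\beta^{-1}\mathrm{KL}(\cdot\,\|\,\mathrm{uniform})$.*

*(a) For every admissible link, $\gamma<\infty$ and $T\ge1$, with $a_0=\min\{\frac14,\frac1\gamma,\frac{\kappa S}{2dr}\}$,*
$$\mathbb E\operatorname{Reg}(T)\ge\frac{\gamma dr}{192}\log\Big(1+\frac{Ta_0^2}{2dr}\Big).$$

*(b) For $\eta=\infty$ and $T\ge d^2r\max\{1,r^2/(LS)^2\}$, we have $\mathbb E\operatorname{Reg}(T)\ge\frac{\kappa}{64L}d\sqrt{rT}$.*

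*(c) For the linear link, $S=r=1$, large even $d$, some $\gamma\asymp\sqrt d\log d$ and all $T\ge d^{5/2}$, we have $\mathbb E\operatorname{Reg}(T)\ge\gamma d^{3/2}/(C\log^2d)$.*

The proof is in Appendix D.

**Discussions.** By Theorem 4.3 and part (a), the minimax expected regret $\mathfrak R(T)$, over all instances and regularizers with given $(d,r,S,\mu,\eta,\beta)$, satisfies
$$\frac1{192}\le\liminf_{T\to\infty}\frac{\mathfrak R(T)}{\eta\beta\,dr\log T}\le\limsup_{T\to\infty}\frac{\mathfrak R(T)}{\eta\beta\,dr\log T}\le C.$$
The instance in (a) satisfies the coverage assumption of Lee et al. (2026) with $C_{\min}\ge1/(2d)$, so that assumption does not lower the rate. Part (c) shows that an additive term is unavoidable: in the worst case, $\gamma dr\log T$ cannot dominate until $\log T$ is polynomially large in $d$.

**Relations to Prior Works.** Several ingredients adapt existing ideas.

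- Combining online regression with a per-context optimal design appears in Zhu et al. (2022).
- The forecaster uses bounded antisymmetric tests in the style of $\rho$-estimation (Baraud et al., 2017).
- Stage 2 is a one-step correction in the sense of Le Cam. Jun et al. (2019) use a related subspace reduction for bilinear bandits, and Zanette et al. (2021) use reward-free greedy designs.
- The split $Aq=A\pi+A(q-\pi)$ comes from variance reduction for games (Carmon et al., 2019).
- Lemma 4.6(a) is a quantitative form of Whitney's principle that secants approach tangent spaces.

## 5 Conclusion

The minimax regularized max-regret under GBPM grows as $\Theta(\eta\beta\,dr\log T)$, and this rate is attainable for every strongly convex regularizer without coverage.

Three limitations remain. The sharp bound holds in expectation, while our high-probability bound has an extra factor $d$. The optimal additive term is open, and without per-context coverage we do not claim that $m(d)$ is polynomial. Finally, the algorithms use an exponentially large net and a rank-constrained fit, so the guarantees are statistical and not computational.

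## A Proof of Lemma 4.1: The Forecaster

**Construction.** Let $\epsilon=\delta^2/(32\Gamma d)$. Every $\Theta\in\mathcal V$ factors as $U_1U_2^\top$ with $U_i\in\mathbb R^{d\times2r}$ and $\|U_i\|_F\le\sqrt S$. Cover each factor at radius $\epsilon/(4L\sqrt S)$, and move the resulting centers into $\mathcal V$. This gives an $(\epsilon/L)$-net $\mathcal N\subset\mathcal V$ in Frobenius norm with
$$\log|\mathcal N|\le4dr\log(1+8SL/\epsilon)=\mathcal H_\delta.$$

Let $P_\Theta$ be the law of $y_t$ under $\Theta$ at the queried triple. Define
$$\chi_t(\Theta,\Theta')=\frac{P_\Theta(y_t)-P_{\Theta'}(y_t)}{P_\Theta(y_t)+P_{\Theta'}(y_t)}\,\mathbf 1[\mathsf D(P_\Theta,P_{\Theta'})>8\epsilon].$$
Starting from uniform weights $w_1$ on $\mathcal N$, set
$$g_t(\Theta)=\mathbb E_{\Theta'\sim w_t}\chi_t(\Theta,\Theta'),\qquad w_{t+1}(\Theta)=w_t(\Theta)\big(1+g_t(\Theta)/10\big),\qquad\hat A_t=\mathbb E_{\Theta\sim w_t}A_\Theta.$$
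Since $\chi_t$ is antisymmetric and $|\chi_t|\le1$, each $w_t$ is a probability vector.

**Supermartingale.** Let $\Theta^\circ\in\mathcal N$ be nearest to $\Theta_\star$, and write $\mathsf D=\mathsf D(P_{\Theta^\circ},P_{\Theta'})$. Under $P_{\Theta^\circ}$, the ratio in $\chi_t(\Theta^\circ,\Theta')$ has mean $\mathsf D/2$ and second moment at most $\mathsf D$. The true success probability differs by at most $\epsilon$. So when $\mathsf D>8\epsilon$, the true mean is at least $\mathsf D/2-2\epsilon\ge\mathsf D/4$, and the true second moment is at most $9\mathsf D/8$.

Put $D_t(x,b)=\mathbb E_{a\sim\rho,\Theta'\sim w_t}[\mathsf D\,\mathbf 1[\mathsf D>8\epsilon]]$ and $D_t=\mathbb E_{x,b\sim\pi^t}D_t(x,b)$. Since $(1+g/10)^{-1}\le1-g/10+g^2/90$ for $|g|\le1$,
$$\mathbb E\big[(1+g_t(\Theta^\circ)/10)^{-1}\mid\text{past}\big]\le1-D_t/80\le e^{-D_t/80}.$$
Thus $\exp(\sum_{i\le t}D_i/80)/w_{t+1}(\Theta^\circ)$ is a supermartingale starting at $|\mathcal N|$. As $w_{t+1}\le1$, we get $\mathbb E\exp(\sum_tD_t/80)\le|\mathcal N|$.

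**Uniformity in $a$.** By (4) and the definition of $\Gamma$,
$$\max_a|\hat A_t(a,b)-A(a,b)|\le\epsilon+\sqrt{\Gamma d\,(8\epsilon+D_t(x,b))}\le\delta+\sqrt{\Gamma d\,D_t(x,b)}.$$
Hence $\ell_t(x,b)^2\le\Gamma d\,D_t(x,b)$. ∎

## B Proofs of the Estimation Lemmas

### B.1 Proof of Lemma 4.4

Condition on $\pi$, and view the i.i.d. matrices $z_i$ as vectors in the unit ball of $\mathbb R^{d^2}$. Let $\Sigma=\mathbb Ez_iz_i^\top$, $\hat V=\sum_iz_iz_i^\top$ and $W=I+n\Sigma$. With $\varepsilon_i=y_i-\mu(\langle\Theta_\star,z_i\rangle)$, put
$$Q=\Big\|\sum_i\varepsilon_iz_i\Big\|_{W^{-1}},\qquad\tau=\lambda_{\max}(n\Sigma-2\hat V)_+.$$
Optimality of $\hat\Theta$ gives $\frac\kappa2\|E\|_{\hat V}^2\le Q\|E\|_W$. Also $\|E\|_W^2\le2\|E\|_{\hat V}^2+4S^2(1+\tau)$. Using (4),
$$\Lambda_k\le d\|E\|_W^2\le d\big(16Q^2/\kappa^2+8S^2(1+\tau)\big).$$

The vectors $\varepsilon_iW^{-1/2}z_i$ are independent and centered, have norm at most one, and have total second moment at most $d^2$. Expanding the fourth power gives $\mathbb EQ^4\le3d^4+d^2$.

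For independent symmetric matrices, $\mathbb E\operatorname{tr}\exp\sum_iM_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{M_i}$ (Tropp, 2012, Lemma 3.4). Since $\mathbb Ee^{-z_iz_i^\top}\preceq I-\Sigma/2$, this gives $\mathbb E\operatorname{tr}\exp(n\Sigma/2-\hat V)\le d^2$. Hence $\mathbb Ee^{\tau/2}\le1+d^2$, which bounds $\mathbb E\tau^2$. ∎

### B.2 Proof of Lemma 4.5

**A Design Bound without Logarithms.** Let $U(W)=\mathbb E_x\max_a\|v(x,a)\|_{W^{-1}}^2$. Let $W_i$ be the design matrix after $i$ steps of one run, and put $u_i=\mathbb EU(W_i)$. This sequence is nonincreasing, and all leverages are at most one because $\|v\|\le L$.

Let $n\ge2$ be a power of two. The determinant lemma and $\log(1+z)\ge z/2$ on $[0,1]$ give the first inequality below. Concavity and AM–GM give the second:
$$\frac{nu_n}4\le\mathbb E\log\det W_n-\mathbb E\log\det W_{n/2}\le p\log\frac{\mathbb E\operatorname{tr}(W_{n/2}^{-1}\,\mathbb EW_n)}p.$$
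For every fixed $W\succeq L^2I$, we have $\operatorname{tr}(W^{-1}\mathbb EW_n)\le p+nU(W)$. So $c_n=nu_n/p$ satisfies $c_n\le4\log(1+2c_{n/2})$. Since $c_1\le1$ and $4\log29<14$, induction gives $u_n\le14p/n$.

**Noise.** Given the Stage 2 contexts, the actions $a_i$ are deterministic. The variables $\varepsilon_i=y_i-\frac12-(A\pi)(x_i,a_i)$ are then independent and centered. Set
$$Z(a)=\sum_i\varepsilon_i\,v(x,a)^\top V^{-1}v_i.$$
This is a noise of level $\sigma^2(x)=\max_a\|v(x,a)\|_{V^{-1}}^2$, and $\mathbb E\sigma^2\le14p/n$.

**Bias.** Let $\xi$ attain $\mathcal M_k$, and put $e(x,a)=((A-A^0)\pi)(x,a)-\langle v(x,a),\xi\rangle$ and $e_i=e(x_i,a_i)$. Then
$$B(a)=v(x,a)^\top V^{-1}\Big(\sum_iv_ie_i-L^2\xi\Big)-e(x,a),$$
so
$$\|B\|_\infty^2\le3\sigma^2(x)\Big(L^2\|\xi\|_F^2+\sum_ie_i^2\Big)+3\max_ae(x,a)^2.$$
For $i$ in one run, bound $\sigma^2(x)$ using only the other run, which is independent of it. This gives $\mathbb E[\sigma^2\sum_ie_i^2]\le28p\varrho(\xi)^2$. Therefore
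$$\mathbb E\|B\|_\infty^2\le42pL^2\|\xi\|_F^2/n+(84p+3)\varrho(\xi)^2\le87p\mathcal M_k/n.\qquad∎$$

## C Proof of Lemma 4.6: Few Exceptional Scales

Suppose $cN'\le N\le c'N'$. A matrix that violates (5) for $(N,\alpha)$ also violates it for $(N',\alpha c/c')$, at its own $N'$-distance. Hence
$$J(N,\alpha)\le\big(3+\log_2(c'/c)\big)\,J(N',\alpha c/c').\tag{9}$$
By John's theorem, a seminorm on $\mathbb R^D$ is within a factor $\sqrt D$ of a Euclidean seminorm.

**Part (a).** By (9), we may assume $N(\xi)=\|Q\xi\|_2$ for a linear map $Q$ on $\mathbb R^{d^2}$. We use three standard facts (van den Dries, 1998, Chapters 2, 3, 6 and 7).

- Sets defined by first-order polynomial formulas over $\mathbb R$ are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- In a semialgebraic family of univariate functions, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone, possibly constant.

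The first two facts let us select a violating matrix $\Theta(s)$ for each exceptional $s$, semialgebraically in $(Q,\Theta_\star,S,\alpha,s)$. Let $u(s)=Q(\Theta_\star-\Theta(s))/s$, a unit vector. Apply the third fact to the coordinates of $\Theta(s)$ and $u(s)$, and to $\operatorname{rank}\Theta(s)$. The exceptional set splits into a number of pieces bounded in terms of $d$ alone. On each open piece the rank is constant, and all coordinates are $C^1$ and monotone.

On such a piece, the kernel has local $C^1$ frames. Differentiating $v_1^\top\Theta v_2=0$ for kernel vectors $v_1(s),v_2(s)$ shows that $\Theta'(s)\in\mathcal T_{\Theta(s)}$. The choice $\xi=-s\Theta'(s)$ gives
$$Q(\Theta_\star-\Theta(s)-\xi)=-s^2u'(s).$$
Since (5) fails, we must have $\|\Theta'(s)\|_F+\|u'(s)\|_2>\alpha/s$. The coordinates are monotone and bounded, so integrating over the piece gives
$$\alpha\int\frac{ds}s\le2d^2(S+1).$$
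Each piece therefore meets at most $2+3d^2(S+1)/\alpha$ dyadic intervals. This proves (a).

**Part (b).** Coverage gives $\sqrt{C_{\min}}\|v\|_2\le\max_a|\phi_a^\top v|\le\|v\|_2$ in every context. Apply John's theorem to the seminorm $v\mapsto(\mathbb E_x(\mathbb E_{b\sim\pi_\star}|v^\top\phi_b|)^2)^{1/2}$, and evaluate it on the rows of $\xi$. We obtain $M\succeq0$ such that
$$\sqrt{C_{\min}/d}\,\|\xi M\|_F\le N_\star(\xi)\le d\,\|\xi M\|_F.$$

Let $N(\xi)=\|\xi M\|_F$, $Y=\Theta_\star M$ and $\epsilon=\alpha/(3(d+S))$. We claim that $s$ is not exceptional for $(N,\alpha)$ if neither $M$ nor $Y$ has a singular value in $[\epsilon s,s/\epsilon]$. The claim gives $J(N,\alpha)\le Cd\log(1/\epsilon)$, and (9) then proves (b).

To prove the claim, split $M=M_++M_-$ and $Y=Y_++Y_-$ into their large and small singular values. Let $\Pi=I-M_+^\dagger M$ and $P=Y_+^\dagger Y$, both orthogonal projections. Given $\Theta\in\mathcal V$ with $E=\Theta_\star-\Theta$ and $\|EM\|_F=s$, define
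$$X=EMY_+^\dagger,\qquad G=\Theta M(P-I)=EM(I-P)-Y_-,\qquad\xi=X\Theta+GM_+^\dagger.$$
Then $\xi\in\mathcal T_\Theta$, because each summand has $\Theta$ as its rightmost or leftmost factor. Since $\|X\|_F\le\epsilon$ and $\|G\|_F\le2s$, we have $\|\xi\|_F\le\epsilon(S+2)\le\alpha$. Using $EMP=XY$,
$$(E-\xi)M=XEM+Y_-(I-\Pi)+(E-X\Theta_\star)M_-.$$
Its Frobenius norm is at most $\epsilon s(1+\sqrt d+3S)\le\alpha s$. So (5) holds. ∎

## D Proof of Theorem 4.7: Lower Bounds

**Part (a).** Use $M=r(d-r)\in[dr/2,dr]$ equally likely contexts $x=(i,j)$ with $i\le r<j\le d$. Each has two actions, with features $e_i$ and $e_j$. Let
$$\Theta_\star=\sum_{i\le r<j}\theta_{ij}(e_ie_j^\top-e_je_i^\top),\qquad a_x=\mu(\theta_{ij})-\tfrac12\in[-a_0,a_0].$$
Then $|\theta_{ij}|\le a_0/\kappa$, so $\Theta_\star\in\mathcal V$. The equilibrium plays the first action with probability $g(a_x)=(1+e^{-\gamma a_x})^{-1}$, and $g'\ge\gamma/6$ on $[-a_0,a_0]$.

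Draw the $a_x$ independently from the squared-cosine density on $[-a_0,a_0]$, whose Fisher information is at most $10/a_0^2$. Given the other coordinates, the first $t-1$ rounds carry Fisher information at most $16(t-1)/(3M)$ about $a_x$.

The van Trees inequality (Gill and Levit, 1995) states that $\mathbb E(\hat g-g)^2\ge(\mathbb Eg')^2/(\mathbb EI_{\rm data}+I_{\rm prior})$ for every estimator $\hat g$. Together with (2), it gives
$$\mathbb E\operatorname{DGap}(\pi^t)\ge\frac2\gamma\cdot\frac{\gamma^2/36}{16(t-1)/(3M)+10/a_0^2}\ge\frac{\gamma M/96}{t-1+2M/a_0^2}.$$
Summing over $t$ proves (a).

**Part (b).** This is Assouad's hypercube argument. Let $m=d-r$ and $\tau=\sqrt{r/T}/(8L)$. Use uniform contexts $i\in[r]$, actions $v\in\{\pm1\}^m$, and features $(e_i,v/\sqrt m)/\sqrt2$. For independent uniform $\sigma_i\in\{\pm1\}^m$, let
$$\Theta_\star=\tau\sqrt m\sum_i\big[(0,\sigma_i)(e_i,0)^\top-(e_i,0)(0,\sigma_i)^\top\big].$$
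The logit of $v$ against $v'$ is $\frac\tau2\langle\sigma_i,v-v'\rangle$. The condition on $T$ ensures that $\Theta_\star\in\mathcal V$ and that all success probabilities lie in $[1/4,3/4]$.

Responding with $\sigma_i$ shows that the gap is at least $\kappa\tau$ times the expected Hamming distance from the max-player's action to $\sigma_i$. Flipping one coordinate of $\sigma_i$ changes the law of the history by KL divergence at most $\frac Tr\cdot\frac{16}3(2L\tau)^2=\frac13$. By Pinsker's inequality, each coordinate is wrong with probability at least $1/4$. The regret is therefore at least $T\kappa\tau m/4\ge\frac\kappa{64L}d\sqrt{rT}$.

**Part (c).** Let $m=d/2$. Use uniform contexts $u\in\{\pm1\}^m$, actions $a\in[m]$, and features $(e_a,u/\sqrt m)/\sqrt2$. For $i\in[m]$ and uniform $w\in\{\pm m^{-1/2}\}^m$, let
$$\Theta_\star=\tfrac12\big[(e_i,0)(0,w)^\top-(0,w)(e_i,0)^\top\big].$$
Then $A(a,b)=\epsilon\langle w,u\rangle(\mathbf 1[a=i]-\mathbf 1[b=i])$, with $\epsilon=1/(4\sqrt m)$. Let $\mathbb P_i$ be the resulting mixture law, and let $\mathbb P_0$ be the law under $\Theta_\star=0$.

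Put $\lambda=8\log m$, $n=\lfloor m^{3/2}/(4\lambda)\rfloor$ and $T_0=\lfloor nm/8\rfloor\le d^{5/2}$. Let $N_i$ count the rounds up to $T_0$ in which either player uses $i$. Since $\sum_iN_i\le2T_0$, some $i$ has $\mathbb P_0(N_i\ge n)\le1/4$. Fix this $i$, and stop the history at its $n$-th use or at $T_0$, whichever comes first. Let $I_t$ indicate a use of $i$ in the stopped history.

For vectors $\omega_t$ in the unit ball with $\omega_t$ independent of $u_t$, Hoeffding's inequality gives $\mathbb E(\langle\omega_t,u_t\rangle^2-\lambda\|\omega_t\|^2)_+\le4m^{-4}$. Hence
$$\mathbb E\sum_tI_t\langle\omega_t,u_t\rangle^2\le n\lambda\,\mathbb E\max_t\|\omega_t\|^2+1.\tag{10}$$

We use (10) twice, together with $\mathrm{KL}(\operatorname{Ber}(\frac12+z)\|\operatorname{Ber}(\frac12))\le4z^2$. Taking $\omega_t=w$ shows that the stopped history has mutual information at most $n\lambda/(2m)$ with $w$. The coordinates of $w$ are independent, so Pinsker's inequality bounds the expected squared norm of the final posterior mean by $n\lambda/m^2$. By Doob's inequality, the posterior means $\bar w_t$ satisfy $\mathbb E\max_t\|\bar w_t\|^2\le4n\lambda/m^2$.

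Taking $\omega_t=\bar w_{t-1}$ now gives, on the stopped history,
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le n^2\lambda^2/m^3+1/(4m)\le1/8.$$
Thus $\mathbb P_i(N_i<n)\ge1/2$.

Since $0\le h\le\gamma^{-1}\log m$, responding with $i$ whenever $\langle w,u\rangle>0$ shows that
$$\mathbb E_i\operatorname{Reg}(T_0)\ge\mathbb E_i\sum_{t\le T_0}\epsilon\langle w,u_t\rangle_+\mathbf 1[b_t\ne i]-T_0\gamma^{-1}\log m.$$
The fourth moment bound $\mathbb E\langle w,u\rangle^4\le3$ gives $\mathbb E\langle w,u\rangle_+\ge1/(2\sqrt3)$. For large $m$, Chebyshev's inequality then gives $\sum_t\langle w,u_t\rangle_+\ge T_0/4$ with probability at least $3/4$. So with probability at least $1/4$, the displayed sum is at least $\epsilon T_0/4-n/4\ge\epsilon T_0/8$.

Choosing $\gamma=64\epsilon^{-1}\log m$ leaves regret at least $\epsilon T_0/64\asymp\gamma d^{3/2}/\log^2d$. Regret is nondecreasing in the horizon, which proves (c). ∎
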